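# A Moving Turnpike for Wait-and-See Decisions under Joint Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

We study optimal feedback control of fully actuated time-discrete systems with additive i.i.d. noise. The whole trajectory has to stay in a closed set $F$ with probability at least $p$, where $p$ does not decay with the horizon $T$. We assume a coercive cost with quadratic growth and a Lipschitz condition, noise with a finite fourth moment, and a strictly feasible constraint that is costly in the long run. Without any convexity, we show that for large $T$ optimal policies are nearly optimal, until the first violation, for a stationary problem with a slowly rising price of risk. The price obeys a scalar recursion $\lambda_{t+1}=\lambda_t+g(\lambda_t)$, and the probability of no violation up to time $t$ is $p\,g(\lambda_T)/g(\lambda_t)+O(t^{-1/2})$, uniformly in $T$. For linear-quadratic problems with convex $F$ and log-concave noise we obtain a pathwise turnpike inequality, with exponential boundary layers and an algebraic remainder. If moreover the noise is Gaussian and $F\neq\mathbb R^n$ is a polyhedron whose recession cone has interior points, the time $\tau$ of the first violation satisfies $\mathbb P(\tau>T^u)\to\min\{1,p/u\}$ for $0<u\le1$, and no constant state is an exponential turnpike.

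Keywords: Dynamic probabilistic constraints, joint chance constraints, wait-and-see decision, moving turnpike, risk allocation, dynamic programming.

2020 Mathematics Subject Classification: 90C15, 93E20, 90C39.

## 1. Introduction

A turnpike theorem says that optimal trajectories over a long horizon are described, most of the time, by a problem in which neither the horizon nor the initial state appears. For deterministic systems this is usually a static problem, see [6, 19]. For stochastic systems a stationary process takes the place of the steady state, see [15, 18].

In reservoir management one requires that, with a prescribed probability, the state never leaves a given set during the planning period [13]. Turnpike theory for such joint probabilistic constraints was initiated by Gugat, Heitsch and Henrion [9]. They treat here-and-now decisions for linear systems with an invertible control matrix. Their main theorem compares the optimal expected trajectory with that of a problem with free endpoints. It uses a probability level that decays exponentially in the horizon, and bounds on the unknown solutions. Nonlinear dynamics and assumptions in terms of the data are listed there as open questions.

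An operator, however, keeps the reliability level fixed and reacts to the observed inflows. This leads to wait-and-see decisions, as in [2]. The feasible set of decision rules is then nonconvex in general [7]. The problem can be treated by duality and dynamic programming, either approximately through Boole's inequality [12] or exactly with an additional binary state [1, 16]. For an infinite-horizon formulation see [5]. It has been observed that optimal policies may invite violations in order to save cost [16, 17]. To our knowledge, their structure for long horizons has not been determined.

In this paper we determine it for fully actuated systems with i.i.d. noise. Suppose that each violation is charged a price $\lambda$, and let $g(\lambda)$ be the resulting increase of the optimal average cost. Let $\tau$ be the time of the first violation. Under the assumptions (A1)–(A3) below, which concern only the data and allow nonlinear dynamics and nonconvex sets, Theorem 3.7 shows that for large $T$ every optimal policy is governed by
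$$\lambda_{t+1}=\lambda_t+g(\lambda_t),\qquad \mathbb P(\tau>t)\,g(\lambda_t)\approx p\,g(\lambda_T).$$
Until time $\tau$ the policy is nearly optimal for the stationary problem with the current price $\lambda_t$. The turnpike therefore moves.

For linear-quadratic problems with a convex set and log-concave noise, Theorem 3.8 identifies the trajectories. They follow the solution of a convex stationary problem with price $\lambda_t$ before $\tau$, and the unconstrained regulator afterwards.

The resulting allocation of risk is far from uniform. If some target state is safe with probability one, the risk is spent within a time that is bounded in probability. In the Gaussian case of Theorem 4.2 it is spent between the times $T^{p+o(1)}$ and $o(T)$. In a scalar example with a power tail it is spread over the whole horizon.

The two laws have a simple formal explanation. If the state were always in equilibrium, only the survival probability would remain as a state variable, as in the classical hazard models of economics [11]. The product $\mathbb P(\tau>t)g(\lambda_t)$ would then be the constant Hamiltonian. Our proof replaces this argument by a comparison of Bellman inequalities for shifted horizons. It needs neither differentiability of $g$ nor uniqueness or ergodicity of stationary optimal policies.

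Section 2 states the problem. Section 3 contains the turnpike results and a discussion of the assumptions. Section 4 derives explicit limit laws, and Section 5 concludes.

## 2. Optimal feedback control of time-discrete systems

Let $l_0\in\mathbb R^n$ be given, and consider
$$l_t=f(l_{t-1})+Bx_t+\xi_t,\qquad t=1,\dots,T.$$
Here $f$ is a Borel map, $B$ is invertible, and the $\xi_t$ are independent copies of a random vector $\xi$ with $\mathbb E\xi=0$. A *policy* is a sequence of controls on a filtered probability space such that $x_t$ is $\mathcal F_{t-1}$-measurable, while $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Randomization is thus permitted.

Since $B$ is invertible, we may use the *target* $y_t=f(l_{t-1})+Bx_t$ as the decision, so that $l_t=y_t+\xi_t$. For a closed set $F\subset\mathbb R^n$ put
$$q(y)=\mathbb P(y+\xi\notin F),\qquad \tau=\min\{t\in\{1,\dots,T\}:l_t\notin F\},$$
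with $\min\emptyset=\infty$. By Fatou's lemma $q$ is lower semicontinuous. Given a stage cost $c$, we write $c_t=c(l_{t-1},y_t)$ and study
$$\mathbf P(T,l_0):\qquad \min\ J_T=\mathbb E\sum_{t=1}^Tc_t\quad\text{subject to}\quad \mathbb P(\tau>T)\ge p.$$

We denote the Euclidean norm by $|\cdot|$ and the $L^r$-norm by $\|\cdot\|_r$. Throughout, we assume that for some $M\ge1$:

**(A1)** The function $c$ is continuous, and for all $l,l',y$
$$1+|y|^2\le c(l,y)\le M(1+|l|^2+|y|^2),\qquad \big|\sqrt{c(l,y)}-\sqrt{c(l',y)}\big|\le M|l-l'|.$$

**(A2)** $\mathbb E|\xi|^4\le M$, $\ |l_0|^2\le M$, and $1/M\le p<(1-\inf q)^T$.

For example, let $f$ be Lipschitz and $\gamma>0$. Up to an additive constant, the tracking cost $\mathbb E\sum(|l_t|^2+\gamma|Bx_t|^2)$ corresponds to $c(l,y)=1+|y|^2+\gamma|y-f(l)|^2$, which satisfies (A1). For $f(l)=Al$ this becomes
$$c(l,y)=1+|y|^2+\gamma|y-Al|^2. \tag{1}$$
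This is the model of [9] with the desired state and control translated to zero. In contrast to [9], the expectation stands outside the squares and there is no terminal condition.

The last inequality in (A2) says that some constant target is strictly feasible. An optimal policy then exists. Indeed, along a minimizing sequence the laws of $(y_t,\xi_t)_{t\le T}$ are tight by (A1). In a weak limit, $\xi_t$ is still independent of $(y_1,\dots,y_t,\xi_1,\dots,\xi_{t-1})$, so the limit defines a policy. It is feasible because $F$ is closed, and optimal because $c$ is continuous and nonnegative.

Policies can be mixed by an initial coin toss. Hence the optimal value is a convex nondecreasing function of the probability level, and it is finite near $p$. Fix a subgradient $\Lambda\ge0$ at $p$. By the subgradient inequality, every optimal policy solves
$$\min\ J_T+\Lambda\,\mathbb P(\tau\le T), \tag{2}$$
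and it satisfies $\mathbb P(\tau>T)=p$ if $\Lambda>0$.

## 3. Turnpike properties of the optimal policies

In Subsections 3.1–3.3, the letter $C$ denotes positive constants that depend only on $M$. The same holds for the constants in $O(\cdot)$ and in $a\asymp b$, which means $a/C\le b\le Ca$. We put $\rho=\sqrt{M/(M+1)}$. Backward recursions run through all integers $t\le T$, including negative ones. For finite-horizon dynamic programming and the Borel selection of minimizers we refer to [3].

### 3.1. Problems with a fixed price of risk

We begin with bounds that do not depend on the horizon. The proof is a variant of the hole-filling argument of [20].

**Lemma 3.1.** *Let $\psi_t:\mathbb R^n\to[0,\infty)$ be lower semicontinuous, and let $1+|y^\circ|^2+\psi_t(y^\circ)\le D$ for some $y^\circ$ and all $t\le T$. Define $X_T=0$ and*
$$X_{t-1}(l)=\inf_y\{c(l,y)+\psi_t(y)+\mathbb EX_t(y+\xi)\}. \tag{3}$$
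*Then the $X_t$ are continuous, and*
$$X_t(l)-\inf X_t\le M|l|^2+CD,\qquad 0\le\inf X_{t-1}-\inf X_t\le CD. \tag{4}$$
*The infimum in (3) is attained, and every minimizer satisfies*
$$|y|^2+\psi_t(y)\le M|l|^2+CD. \tag{5}$$
*If, starting from any state $l_s$, the targets $y_{s+1},\dots,y_t$ are minimizers, then*
$$|y_t|+|l_t|\le C\Big(\sqrt D+\rho^{t-s}|l_s|+\sum_{j=s+1}^t\rho^{t-j}|\xi_j|\Big). \tag{6}$$

**Proof.** The function $R_t(l)=(X_{t-1}(l)-\inf X_t)^{1/2}$ is an infimum of functions $(c(l,y)+a)^{1/2}$ with $a\ge0$. Hence it is $M$-Lipschitz. This gives continuity. The minimand in (3) is lower semicontinuous and coercive, so the infimum is attained.

Put
$$\delta_t=\inf X_{t-1}-\inf X_t\ge0,\qquad b_t=\sup_l\,(X_t(l)-M|l|^2)-\inf X_t\ge0.$$
The choice $y=y^\circ$ gives $b_{t-1}\le b_t+2M^2D-\delta_t$. Next, choose $(l',y')$ for which the minimand in (3) is at most $\inf X_{t-1}+\eta$. Then $1+|y'|^2\le\delta_t+\eta$. Using $y'$ at an arbitrary state $l$ and letting $\eta\downarrow0$, we get $b_{t-1}\le M\delta_t$. Consequently
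$$(1+1/M)\,b_{t-1}\le b_t+2M^2D.$$
Since $b_T=0$, we obtain $b_t\le2M^3D$ and then $\delta_t\le CD$. This proves (4). Inequality (5) follows from $|y|^2+\psi_t(y)\le R_t(l)^2$.

For a minimizer $y$ let $a=\mathbb EX_t(y+\xi)-\inf X_t$. By (4) and (A1),
$$a\le Mc(l,y)+CD\le M(R_t(l)^2-a)+CD,$$
so $a\le\rho^2R_t(l)^2+CD$. For $t<T$ we have $\mathbb ER_{t+1}(y+\xi)^2=a+\delta_{t+1}$. Jensen's inequality and the Lipschitz property of $R_{t+1}$ give
$$R_{t+1}(l_t)\le\rho R_t(l_{t-1})+C\sqrt D+M|\xi_t|.$$
Iteration and $|y_t|\le R_t(l_{t-1})$ yield (6). □

For a price $\lambda\ge0$ let $H_N^\lambda(l)$ be the optimal value of the penalized problem with initial state $l$,
$$\mathbf Q(N,l,\lambda):\qquad\min\ \mathbb E\sum_{t=1}^N\big(c_t+\lambda q(y_t)\big).$$
Put $D(\lambda)=\min_y\{1+|y|^2+\lambda q(y)\}$.

**Lemma 3.2.** *The limit $G(\lambda)=\lim_NH^\lambda_N(l)/N$ exists and does not depend on $l$. Moreover, $D(\lambda)\le G(\lambda)\le CD(\lambda)$ and*
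$$-CG(\lambda)\le H_N^\lambda(l)-NG(\lambda)\le M|l|^2+CG(\lambda). \tag{7}$$

**Proof.** Apply Lemma 3.1 with $\psi_t=\lambda q$ and $D=D(\lambda)$. The numbers $h_N=\inf H_N^\lambda$ satisfy $ND\le h_N\le CND$ and
$$h_N+h_K\le h_{N+K}\le h_N+h_K+CD.$$
For the last inequality, use an optimal $N$-step policy from the state $0$, continue with an optimal $K$-step policy, and apply (4) and (6). By Fekete's lemma, $G=\lim h_N/N$ exists and $h_N\le NG\le h_N+CD$. Now (4) gives (7). □

We call
$$g(\lambda)=G(\lambda)-G(0)$$
the *safety premium*. Since $0\le q\le1$, it is concave, nondecreasing and $1$-Lipschitz. Concavity and $g(0)=0$ imply that $g(\lambda)/\lambda$ is nonincreasing and that
$$|g(\lambda')-g(\lambda)|\le\frac{g(\lambda)}{\lambda}\,|\lambda'-\lambda|\qquad(\lambda>0,\ \lambda'\ge0). \tag{8}$$
Note also that $1\le G(0)\le C$.

### 3.2. A conservation law

We fix an optimal policy of $\mathbf P(T,l_0)$ and put
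$$S_t=\mathbb P(\tau>t),\qquad\Gamma=G(\Lambda)\ge1.$$
Let $U_t=H^0_{T-t}$, and let $V_t(l)$ be the optimal value of (2) with $T-t$ steps and initial state $l$. Then $U_t\le V_t\le U_t+\Lambda$. The functions $V_t$ satisfy (3) with
$$\psi_t(y)=\mathbb E\big[\big(1_{F^c}\cdot(U_t+\Lambda-V_t)\big)(y+\xi)\big]\in[0,\Lambda q(y)].$$
By backward induction $\psi_t$ is lower semicontinuous, and Lemma 3.1 applies with $D=\Gamma$.

As in [1, 16], we record past violations in a binary state. Let $Z_t=(l_t,1_{\tau>t})$, $W_j(l,1)=V_j(l)$ and $W_j(l,0)=U_j(l)+\Lambda$. The Bellman inequality reads
$$\mathbb E[c_{t+1}+W_{j+1}(Z_{t+1})\mid\mathcal F_t]\ge W_j(Z_t)\qquad(0\le t<T,\ j<T). \tag{9}$$
Since our policy solves (2), equality holds for $j=t$. Thus $y_t$ is a minimizer in the recursion for $V$ if $t\le\tau$, and in the recursion for $U$ if $t>\tau$.

We also need the process $(y_t^*,l_t^*)$ that agrees with $(y_t,l_t)$ for $t\le\tau$ and afterwards continues to use minimizers for $V$. By (6), applied before and after $\tau$,
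$$\|y_t\|_4+\|l_t\|_4+\|y_t^*\|_4+\|l_t^*\|_4\le C\sqrt\Gamma. \tag{10}$$

The value of having had no violation by time $t$ is measured by
$$m_t=\inf U_t+\Lambda-\inf V_t+\Gamma,$$
where the term $\Gamma$ only serves to keep $m_t$ away from zero. By (4) and the Lipschitz property of $G$,
$$\Gamma\le m_t\le m_T=\Lambda+\Gamma,\qquad|m_t-m_{t-1}|\le C\Gamma,\qquad G(m_t)\le2\Gamma. \tag{11}$$
Moreover, $U_t(l)+\Lambda-V_t(l)=m_t+O(\Gamma+|l|^2)$. Since $\mathbb E[1_{F^c}(y+\xi)|\xi|^2]\le\sqrt{Mq(y)}$, it follows that
$$|\psi_t(y)-m_tq(y)|\le C(\Gamma+|y|^2)\,q(y)+C\sqrt{q(y)}. \tag{12}$$
Together with (5), this shows that every minimizer for $V_{t-1}(l)$ satisfies
$$|y|^2+m_tq(y)\le C(\Gamma+|l|^2). \tag{13}$$

**Lemma 3.3.** *For all integers $t\le T$ and $N\ge1$,*
$$|m_t-m_{t-N}-Ng(m_t)|\le C\Gamma\,(1+N^2\Gamma/m_t).$$

**Proof.** Put $\epsilon=\Gamma/m_t$. The left-hand side is at most $CN\Gamma$ by (11). We may therefore assume that $N\epsilon$ is so small that $m_s\ge m_t/2$ for $t-N\le s\le t$. Starting from $l_{t-N}=0$, we compare the two problems
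$$V_{t-N}(0)=\min\mathbb E\Big[\sum_{s=t-N+1}^t(c_s+\psi_s(y_s))+V_t(l_t)\Big],$$
$$H_N^{m_t}(0)=\min\mathbb E\sum_{s=t-N+1}^t(c_s+m_tq(y_s)).$$
By (5), (6), (11) and (13), an optimal policy of either problem satisfies $\|y_s\|_4+\|l_s\|_4\le C\sqrt\Gamma$ and $\|q(y_s)\|_2\le C\epsilon$. For both policies, (4), (11) and (12) give
$$\mathbb EV_t(l_t)=\inf V_t+O(\Gamma),\qquad\mathbb E|\psi_s(y_s)-m_tq(y_s)|\le C(N\Gamma\epsilon+\sqrt\epsilon).$$
We insert each policy into the other problem. With (4), (7) and $N\sqrt\epsilon\le1+N^2\epsilon$ this yields
$$\inf V_{t-N}-\inf V_t=NG(m_t)+O\big(\Gamma(1+N^2\epsilon)\big).$$
It remains to subtract $\inf U_{t-N}-\inf U_t=NG(0)+O(1)$. □

The next lemma links distant times. Its error does not grow with their distance.

**Lemma 3.4.** *For $0\le s\le t\le T$,*
$$\mathbb E\Big[1_{\tau>s}\sum_{i=s+1}^tc_i\Big]=S_s(t-s)G(0)+S_tm_t-S_sm_s+O(\Gamma). \tag{14}$$
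*For every integer $k\le T-t$, positive or negative,*
$$S_t(m_{t+k}-m_t)\le S_s(m_{s+k}-m_s)+C\Gamma. \tag{15}$$

**Proof.** By (4), (7) and (10), for all $j\le T$,
$$\mathbb E[1_{\tau>s}W_j(Z_t)]=S_s\big((T-j)G(0)+\Lambda\big)-S_tm_j+O(\Gamma).$$
Take (9) at time $i$ with $j=i+k$, multiply by $1_{\tau>s}$, take expectations and sum over $s\le i<t$. The left-hand side of (14) is therefore at least
$$\mathbb E\big[1_{\tau>s}\big(W_{s+k}(Z_s)-W_{t+k}(Z_t)\big)\big]=S_s(t-s)G(0)+S_tm_{t+k}-S_sm_{s+k}+O(\Gamma).$$
For $k=0$ equality holds, which is (14). Subtraction gives (15). □

**Lemma 3.5.** *For $0\le t\le T$,*
$$|S_t\,g(m_t)-S_T\,g(m_T)|\le C\Gamma\sqrt{\Gamma/m_t}.$$

**Proof.** First let $N$ be any integer with $1\le N\le\min\{T-t,\sqrt{m_T/\Gamma}\}$. Apply (15) to the times $t$ and $T-N$ with $k=N$. Lemma 3.3 and $S_{T-N}\ge S_T$ give
$$S_t(m_{t+N}-m_t)\ge S_TNg(m_T)-C\Gamma. \tag{16}$$

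Now put $N=\lfloor\sqrt{m_t/\Gamma}\rfloor\ge1$. Let $s\le T$ with $|s-t|\le N$. Then $m_t\le m_s+C\sqrt{m_t\Gamma}$, and hence $m_t\le Cm_s$. By (8) we also have $|g(m_s)-g(m_t)|\le C\Gamma/N$.

If $t+N\le T$, Lemma 3.3 therefore gives $m_{t+N}-m_t=Ng(m_t)+O(\Gamma)$, and (16) implies
$$S_tg(m_t)\ge S_Tg(m_T)-C\Gamma/N.$$
If $t+N>T$, the same inequality follows by taking $s=T$ and using $S_t\ge S_T$.

For the reverse inequality, apply (15) to the times $t$ and $T$ with $k=-N$:
$$S_t(m_t-m_{t-N})\le S_T(m_T-m_{T-N})+C\Gamma.$$
Use Lemma 3.3 on both sides and divide by $N$. □

### 3.3. A turnpike result for the general case

From now on we assume that safety has a positive cost:

**(A3)** $g(M)\ge1/M$.

**Lemma 3.6.** *There is $T_0$, depending only on $M$, such that for $T\ge T_0$ we have $\Lambda\ge2\Gamma$, $S_T=p$ and*
$$m_t\asymp m_0+\Gamma t,\qquad g(m_t)\asymp\Gamma\qquad(0\le t\le T).$$

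**Proof.** Since $\mathbb P(\tau=t)=\mathbb E[1_{\tau\ge t}\,q(y_t)]$, we have
$$pTD(\Lambda)\le J_T+\Lambda\mathbb P(\tau\le T)=V_0(l_0)\le U_0(l_0)+\Lambda\le CT+\Lambda.$$
Hence $\Gamma\le C(1+\Lambda/T)$.

Let $N=\lfloor\sqrt T\rfloor$. Among $N$ disjoint time windows of length $N$ there is one with $S_s-S_{s+N}\le1/N$. For this window,
$$\mathbb E\Big[1_{\tau>s}\sum_{t=s+1}^{s+N}q(y_t)\Big]=\mathbb E\Big[1_{\tau>s}\sum_{t=s+1}^{s+N}1_{F^c}(l_t)\Big]\le1.$$
By (7) with $\lambda=M$, the left-hand side of (14) with $t=s+N$ is at least $S_sNG(M)-C$. Thus (14) gives
$$pNg(M)\le\Lambda+C\Gamma\le C(1+\Lambda).$$
For large $T$ it follows that $\Lambda\ge\sqrt T/C$, and then that $\Lambda/\Gamma\ge\sqrt T/C$. In particular $\Lambda\ge\max\{M,2\Gamma\}$ and $S_T=p$. By (A3), $\Gamma=G(0)+g(\Lambda)\le Cg(m_T)$.

Consequently there is an integer $N_0$, depending only on $M$, for which the right-hand side of (16) is at least $\Gamma$. For large $T$ we have $N_0\le\sqrt{m_T/\Gamma}$, so $m_{t+N_0}-m_t\ge\Gamma$ whenever $0\le t\le T-N_0$. Together with (11), this proves $m_t\asymp m_0+\Gamma t$.

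By Lemma 3.5 there is $K$, depending only on $M$, such that $m_t\ge K\Gamma$ implies $g(m_t)\ge\Gamma/C$. If $m_t<K\Gamma$, let $s$ be the first later time with $m_s\ge K\Gamma$. It exists for large $T$, and $m_s\le(K+C)\Gamma$. By concavity,
$$g(m_t)\ge g(m_s)\,m_t/m_s\ge\Gamma/C.$$
The upper bound for $g(m_t)$ is contained in (11). □

We can now prove the main result.

**Theorem 3.7.** *Assume (A1)–(A3). There are $C$ and $T_0$, depending only on $M$, such that for $T\ge T_0$ there is a number $\lambda_0>0$ with the following properties. Define*
$$\lambda_{t+1}=\lambda_t+g(\lambda_t),\qquad\varepsilon_t=g(\lambda_t)/\lambda_t. \tag{17}$$
*Then $g(\lambda_T)\le Cg(\lambda_0)$, and $\varepsilon_t\le C/(1+t)$ for $0\le t\le T$. Every optimal policy of $\mathbf P(T,l_0)$ satisfies*
$$\Big|\mathbb P(\tau>t)-p\,\frac{g(\lambda_T)}{g(\lambda_t)}\Big|\le C\sqrt{\varepsilon_t}\qquad(0\le t\le T), \tag{18}$$
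$$\big|J_T-TG(0)-p\lambda_T+\lambda_0\big|\le Cg(\lambda_T)\sqrt T, \tag{19}$$
*and, for $1\le N\le\min\{T-t,\varepsilon_t^{-1/2}\}$,*
$$\Big|\mathbb E\Big[\sum_{s=t+1}^{t+N}c_s+\lambda_t1_{\tau\le t+N}\ \Big|\ \tau>t\Big]-NG(\lambda_t)\Big|\le Cg(\lambda_t). \tag{20}$$

As with the optimal policy, we suppress the dependence of $\lambda_0$ on $T$. Inequality (20) is the turnpike property in terms of cost. On a window of length of order $\sqrt t$, the policy attains the stationary optimum for the price $\lambda_t$, up to the cost of a bounded number of periods.

**Proof.** Put $\lambda_0=m_0$. Cut $[0,t]$ at the square numbers into $\lceil\sqrt t\rceil$ intervals $[a,b]$. Each satisfies $(b-a)^2\le4b\le Cm_b/\Gamma$. By Lemma 3.3, (8) and (11),
$$m_b-m_a=\sum_{s=a}^{b-1}g(m_s)+O(\Gamma).$$
Summation gives
$$|m_t-\lambda_t|\le C\Gamma\sqrt t+\sum_{s=0}^{t-1}|g(m_s)-g(\lambda_s)|.$$
By Lemma 3.6 and $\lambda_s\ge m_0+sg(m_0)$, both $m_s$ and $\lambda_s$ are at least $\kappa\Gamma(s+1)$, where $\kappa>0$ depends only on $M$. By concavity,
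$$|g(m_s)-g(\lambda_s)|\le L_s|m_s-\lambda_s|,\qquad L_s=\frac{g(\kappa\Gamma(s+1))-g(\kappa\Gamma s)}{\kappa\Gamma}.$$
The sum of the $L_s$ telescopes, and $\sum_{s<T}L_s\le g(m_T)/(\kappa\Gamma)\le2/\kappa$. The discrete Gronwall lemma yields
$$|m_t-\lambda_t|\le C\Gamma\sqrt t. \tag{21}$$
It follows that
$$\lambda_t\asymp m_t\asymp\lambda_0+\Gamma t,\qquad g(\lambda_t)\asymp\Gamma,\qquad 1/\varepsilon_t\asymp\lambda_0/\Gamma+t. \tag{22}$$
Since $\lambda_0\ge\Gamma$, this proves the first two assertions.

By (8) and (21), $|g(m_t)-g(\lambda_t)|\le C\Gamma\sqrt{\varepsilon_t}$. As $\varepsilon_t$ is nonincreasing, Lemma 3.5 now gives (18). Inequality (19) follows from (21) and from (14) with $s=0$ and $t=T$.

Finally, (10) and (13) imply
$$\mathbb P(\tau=s)\le\mathbb Eq(y_s^*)\le C\varepsilon_s. \tag{23}$$
By (14), the conditional expectation in (20) equals
$$NG(0)+(m_{t+N}-m_t)+(\lambda_t-m_{t+N})\frac{S_t-S_{t+N}}{S_t}+O(\Gamma).$$
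Here $|\lambda_t-m_{t+N}|\le C\Gamma\varepsilon_t^{-1/2}$ by (11) and (21). Hence the third term is $O(\Gamma)$ by (23). The second term is $Ng(\lambda_t)+O(\Gamma)$ by Lemma 3.3 and (8). This proves (20). □

### 3.4. A pathwise turnpike result for the linear-quadratic case

We now add the convexity assumptions on $F$ and $\xi$ that are used in [9].

**(A4)** The cost is (1) with an arbitrary matrix $A$ and $\gamma>0$, the set $F$ is convex, and $\xi$ has a log-concave density.

Constants may now also depend on $A$ and $\gamma$. By Prékopa's theorem [13, Theorem 10.2.1], $y\mapsto\mathbb P(y+\xi\in F)$ is log-concave. Thus $\phi=-\ln(1-q)$ is a proper lower semicontinuous convex function. We have $\phi\ge q$ everywhere, and $\phi\le q+q^2$ where $q\le1/2$.

Extend the noise to a two-sided i.i.d. sequence by adjoining independent variables $\xi_t$, $t\le0$, to $\mathcal F_0$. For $\lambda>0$ consider the stationary problem
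$$\mathbf S(\lambda):\qquad\min\ \mathbb E\big[c(y_0+\xi_0,y_1)+\lambda\phi(y_1)\big],$$
where the minimum is over all square integrable processes of the form $y_t=Y(\xi_{t-1},\xi_{t-2},\dots)$. The objective is proper, lower semicontinuous and strongly convex on an $L^2$-space. Hence there is a unique solution $\bar y^\lambda$, and we put $\bar l_t^\lambda=\bar y_t^\lambda+\xi_t$.

The price zero corresponds to the classical regulator. Here $U_t(l)=l^\top\Pi_{T-t}l+\text{const}$, with increasing positive semidefinite matrices $\Pi_k\le\gamma A^\top A$. The minimizers are $y_t=K_{T-t}l_{t-1}$, where $K_k=\gamma((1+\gamma)I+\Pi_k)^{-1}A$. These matrices do not depend on the noise.

By (6) and linearity, optimal trajectories without noise satisfy $|l_t|\le C\rho^t|l_0|$. Concatenating such trajectories gives $\Pi_{k+j}-\Pi_k\le C\rho^{2k}I$. Therefore $K=\lim K_k$ exists and
$$|K_k-K|+|K^k|\le C\rho^k. \tag{24}$$
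We put $\bar l_t^0=\sum_{j\ge0}K^j\xi_{t-j}$.

**Theorem 3.8.** *Assume (A1)–(A4), let $T\ge T_0$, and let $\lambda_t,\varepsilon_t$ be as in Theorem 3.7. There are $C$ and $\theta\in(0,1)$, depending only on $M$, $A$ and $\gamma$, such that every optimal policy satisfies*
$$\mathbb E\big|l_t-1_{\tau>t}\,\bar l_t^{\lambda_t}-1_{\tau\le t}\,\bar l_t^0\big|^2\le Cg(\lambda_t)\big(\theta^t+\theta^{T-t}+\sqrt{\varepsilon_t}\big)\qquad(0\le t\le T). \tag{25}$$

**Proof.** Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $Q=(1+\gamma)I+\gamma A^\top A$. For a process $(y,l)$ put
$$\mathcal L_t(y)=Qy_t-\gamma Al_{t-1}-\gamma A^\top\mathbb E_{t-1}y_{t+1}.$$
Let $y^\circ$ attain the minimum $D(\Lambda)$. Then $|y^\circ|^2\le\Gamma$ and $q(y^\circ)\le\Gamma/\Lambda\le1/2$. Hence $(m_t+\lambda_t)\phi(y^\circ)\le C\Gamma$ for $0\le t\le T$.

*Step 1: An approximate convex optimality condition.* Let $1\le t<T$. The target $y_{t+1}^*$ is optimal at $l_t^*$ and admissible at every other state. Therefore, for every $y$,
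$$V_t(y+\xi_t)-V_t(l_t^*)\le c(y+\xi_t,y_{t+1}^*)-c(l_t^*,y_{t+1}^*).$$
Apply $\mathbb E_{t-1}$ and use that $y_t^*$ is a minimizer in (3). It follows that, almost surely, $y_t^*$ minimizes $\Phi_t+\psi_t$, where
$$\Phi_t(y)=c(l_{t-1}^*,y)+\mathbb E_{t-1}\,c(y+\xi_t,y_{t+1}^*).$$
The function $\Phi_t$ is quadratic with Hessian $2Q$, and $\nabla\Phi_t(y_t^*)=2\mathcal L_t(y^*)$. Let $\tilde y_t$ minimize the convex function $\Phi_t+m_t\phi$, and put $r_t=y_t^*-\tilde y_t$. Then
$$-2\big(\mathcal L_t(y^*)-Qr_t\big)\in m_t\,\partial\phi(\tilde y_t). \tag{26}$$

Put $\Theta=\Gamma+|l_{t-1}^*|^2$. Two applications of (13) give $\mathbb E_{t-1}|y_{t+1}^*|^2\le C\Theta$. By (13) for $y_t^*$, and by comparison with $y^\circ$ for $\tilde y_t$, both points satisfy $|y|^2+m_tq(y)\le C_1\Theta$ with a constant $C_1$.

If $C_1\Theta\le m_t/2$, then $q\le1/2$ at both points. Strong convexity, the minimality of $y_t^*$ and (12) give
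$$|r_t|^2\le(m_t\phi-\psi_t)(y_t^*)+(\psi_t-m_t\phi)(\tilde y_t)\le C\big(\Theta^2/m_t+\sqrt{\Theta/m_t}\big).$$
Otherwise $|r_t|^2\le C\Theta\le C\Theta^2/m_t$. With (10) and (22) we conclude that
$$\|r_t\|_2^2\le C\Gamma\sqrt{\varepsilon_t}. \tag{27}$$

*Step 2: Comparison with the stationary solution.* Fix $0\le s\le T$, and write $\bar y=\bar y^{\lambda_s}$ and $e_t=l_t^*-\bar l_t^{\lambda_s}$. Comparison with the constant process $y^\circ$ gives $\|\bar y_t\|_2^2\le C\Gamma$. Hence $\|e_t\|_2^2+\|\mathcal L_t(\bar y)\|_2^2\le C\Gamma$. We claim that
$$\|e_s\|_2^2\le C\Gamma\big(\theta^s+\theta^{T-s}+\sqrt{\varepsilon_s}\big). \tag{28}$$
This is clear for $s\in\{0,T\}$, so let $0<s<T$.

By stationarity, the quadratic part of the objective of $\mathbf S(\lambda_s)$ has gradient $2\mathcal L_1(y)$. The subdifferential of $y\mapsto\mathbb E\phi(y)$ in $L^2$ consists of the square integrable selections of $\partial\phi(y)$, see [4, Proposition 2.16] and [14]. Thus $-2\mathcal L_t(\bar y)\in\lambda_s\partial\phi(\bar y_t)$ almost surely. Together with (26), the monotonicity of $\partial\phi$ gives
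$$\big\langle\mathcal L_t(y^*)-\mathcal L_t(\bar y)-\eta_t,\ e_t-r_t\big\rangle\le0,\qquad\eta_t=Qr_t+\Big(\frac{m_t}{\lambda_s}-1\Big)\mathcal L_t(\bar y). \tag{29}$$
By (11), (21) and (22),
$$\Big|\frac{m_t}{\lambda_s}-1\Big|\le C\sqrt{\varepsilon_s}\,(1+|t-s|),\qquad\varepsilon_t\le C\varepsilon_s(1+|t-s|). \tag{30}$$
With (27) we obtain $\|r_t\|_2^2+\|\eta_t\|_2^2\le C\Gamma\sqrt{\varepsilon_s}\,(1+|t-s|)^2$.

Put $a_t=\|e_t\|_2^2$ and $b_t=\|Ae_t\|_2^2$. Since $e_t$ is $\mathcal F_{t-1}$-measurable,
$$\begin{aligned}\mathbb E\langle\mathcal L_t(y^*)-\mathcal L_t(\bar y),e_t\rangle&=(1+\gamma)a_t+\gamma b_t-\gamma\mathbb E\langle Ae_{t-1},e_t\rangle-\gamma\mathbb E\langle Ae_t,e_{t+1}\rangle\\&\ge a_t+\tfrac\gamma2(a_t-a_{t+1})+\tfrac\gamma2(b_t-b_{t-1}).\end{aligned}$$
Hence (29) and Young's inequality imply, for $0<t<T$,
$$a_t+\tfrac\gamma2(a_t-a_{t+1})+\tfrac\gamma2(b_t-b_{t-1})\le\tfrac18(a_{t-1}+a_t+a_{t+1})+C\Gamma\sqrt{\varepsilon_s}\,(1+|t-s|)^2.$$
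We now use exponential weights, as in [8]. Multiply by $w_t=\theta^{|t-s|}$ with $\theta\in[\rho,1)$, and sum by parts. Since $b_t\le|A|^2a_t$, we obtain
$$\Big(\tfrac58-C(\theta^{-1}-1)\Big)\sum_{t=1}^{T-1}w_ta_t\le C(w_0a_0+w_Ta_T)+C\Gamma\sqrt{\varepsilon_s}\sum_{t=1}^{T-1}w_t(1+|t-s|)^2.$$
Fixing $\theta$ close enough to $1$ proves (28).

*Step 3: The time after the first violation.* Put $d_t=l_t-\bar l_t^0$. By (10) and (24), $\|d_t\|_4\le C\sqrt\Gamma$. For $t>\tau$ we have $d_t=Kd_{t-1}+(K_{T-t}-K)l_{t-1}$. Therefore
$$1_{\tau\le t}|d_t|\le C\sum_{j=1}^t\rho^{t-j}\big(1_{\tau=j}|d_j|+\rho^{T-j}|l_{j-1}|\big).$$
Hölder's inequality and (23) give $\|1_{\tau=j}d_j\|_2\le C\sqrt\Gamma\,\varepsilon_j^{1/4}$. With (30) it follows that
$$\|1_{\tau\le t}d_t\|_2\le C\sqrt\Gamma\big(\varepsilon_t^{1/4}+\rho^{T-t}\big).$$
Since $l_t=l_t^*$ on $\{\tau>t\}$ and $g(\lambda_t)\asymp\Gamma$, this estimate and (28) prove (25). □

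### 3.5. Discussion of assumptions

None of the assumptions involves a solution of $\mathbf P(T,l_0)$. For fixed data, (A3) holds with a sufficiently large $M$ if and only if $g\not\equiv0$. By lower semicontinuity of $q$,
$$\lim_{\lambda\to\infty}D(\lambda)=\inf\{1+|y|^2:q(y)=0\}.$$
Since $G\ge D$, it suffices that this infimum exceeds $G(0)$. Lemma 3.2 also shows that $g$ is bounded if and only if $q$ has a zero. In particular, (A3) is automatic if no target is safe with probability one.

If $\inf q=0$, every level $p<1$ is strictly feasible for all horizons. If $\inf q>0$, as for Gaussian noise and bounded $F$, there is a maximal feasible horizon, as noted in [9]. Our constants depend on $F$ and on the law of $\xi$ only through $M$. The theorems therefore still apply to every strictly feasible horizon $T\ge T_0$.

## 4. Explicit limit laws

In this section $c$, $F$, $l_0$, the law of $\xi$ and $p\in(0,1)$ are fixed, and $T\to\infty$. We assume (A1), $\mathbb E|\xi|^4<\infty$, $\inf q=0$ and $g\not\equiv0$. Then (A1)–(A3) hold with one $M$ for all $T$. For each $T$ we choose an arbitrary optimal policy.

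### 4.1. A dichotomy

**Corollary 4.1.** (a) *If $q$ has a zero, then*
$$\lim_{t\to\infty}\ \sup_{T\ge t}\ \mathbb P(t<\tau\le T)=0,\qquad\frac{J_T}T\to(1-p)\,G(0)+p\,G(\infty).$$

(b) *If $q$ has no zero, then $\lambda_0\to\infty$, $\ g(\lambda_0)/g(\lambda_T)\to p$, and*
$$\max_{0\le t\le T}\Big|\mathbb P(\tau>t)-\frac{g(\lambda_0)}{g(\lambda_t)}\Big|\to0.$$

**Proof.** By (22), $\lambda_t\ge t/C$. In case (a) the function $g$ is bounded, so (18) and $S_T=p$ give the first claim. The numbers $\lambda_0$ stay bounded, since otherwise (18) at $t=0$ would give $p=1$. Hence $\lambda_T/T\to g(\infty)$, and (19) gives the second claim.

In case (b) we have $g(\lambda_0)\ge g(\lambda_T)/C\to\infty$, so $\lambda_0\to\infty$. Since $\inf q=0$, it follows that $\varepsilon_0\le CD(\lambda_0)/\lambda_0\to0$. Now use (18) at the times $0$ and $t$. □

In case (a), the optimal cost per period is asymptotically that of a single coin toss between ignoring the constraint and enforcing it. In case (b), the recursion (17) is complemented by the asymptotic boundary condition $g(\lambda_0)\sim p\,g(\lambda_T)$.

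### 4.2. Gaussian noise

Let the cost be (1), and put $c_0(y)=|y|^2+\gamma|y-Ay|^2$. Expanding the squares shows that for every $z\in\mathbb R^n$
$$c(l,y)\ge c_0(z)+\langle\nabla c_0(z),y-z\rangle+|y-z|^2+2\gamma\langle z-Az,A(y-l)\rangle. \tag{31}$$
Since $\mathbb Ey_t=\mathbb El_t$, the last term telescopes in expectation along a trajectory. We apply (31) along optimal trajectories of $\mathbf Q(N,0,\lambda)$, whose moments are bounded by (6). For an upper bound we use the constant target $z$. This gives
$$c_0(z)+\inf_y\big\{\langle\nabla c_0(z),y-z\rangle+|y-z|^2+\lambda q(y)\big\}\le G(\lambda)\le c_0(z)+\lambda q(z)+C. \tag{32}$$

Now let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let
$$F=\{l:\langle a_i,l\rangle\ge b_i,\ i=1,\dots,k\},\qquad k\ge1.$$
Assume that some $y$ satisfies $\langle a_i,y\rangle>0$ for all $i$, and normalize so that $a_i^\top\Sigma a_i=1$. Then $q>0=\inf q$. Let $\hat y\ne0$ be the solution of the quadratic program
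$$\min\ c_0(y)\quad\text{subject to}\quad\langle a_i,y\rangle\ge1\quad(i=1,\dots,k).$$
For a reservoir with $n=1$, $A=1$, a minimum level and inflow variance $\sigma^2$, we have $\hat y=\sigma$ and $c_0(\hat y)=\sigma^2$.

**Theorem 4.2.** *In this setting, for every $u\in(0,1]$,*
$$\mathbb P(\tau>T^u)\to\min\{1,p/u\},\qquad J_T\sim2p\,c_0(\hat y)\,T\ln T.$$
*If $t=t(T)\le T/2$ and $\ln t/\ln T\to u$, then*
$$\frac{l_t}{\sqrt{2\ln T}}-1_{\tau>t}\sqrt{\max\{p,u\}}\;\hat y\to0\ \text{ in }L^2,\qquad\frac{\mathbb El_t}{\sqrt{2\ln T}}\to\frac{p\,\hat y}{\sqrt{\max\{p,u\}}}. \tag{33}$$

**Proof.** Let $\lambda\to\infty$ and $r=\sqrt{2\ln\lambda}$. For $\delta>0$ the Gaussian tail bound gives $\lambda\phi((1+\delta)r\hat y)\to0$. Hence $G(\lambda)$ and the optimal value of $\mathbf S(\lambda)$ are at most $r^2c_0(\hat y)+o(r^2)$.

For $z=r\hat y$ we claim that, uniformly in $y$,
$$\langle\nabla c_0(z),y-z\rangle+\tfrac12|y-z|^2+\lambda q(y)\ge-o(r^2).$$
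The sum of the first two terms is at least $-\frac12r^2|\nabla c_0(\hat y)|^2$. This settles the case $\lambda q(y)\ge r^3$. Otherwise $q(y)<r^3e^{-r^2/2}$, which forces $\langle a_i,y\rangle\ge r-o(r)$ for all $i$. With the multipliers $\nu_i\ge0$ of the quadratic program, the first term equals $r\sum_i\nu_i(\langle a_i,y\rangle-r)$, and the claim follows.

We insert the claim into (32). We also use it in the expectation of (31) for the stationary process $\bar y^\lambda$, recalling that $\phi\ge q$. The result is
$$g(\lambda)\sim2c_0(\hat y)\ln\lambda,\qquad\|\bar y_t^\lambda-r\hat y\|_2=o(r). \tag{34}$$

Corollary 4.1(b) now gives $\ln\lambda_0/\ln\lambda_T\to p$, so $\lambda_0=o(\lambda_T)$. By (22), $\lambda_T$ is of order $T\ln\lambda_T$. Thus $\ln\lambda_T\sim\ln T$ and $\lambda_0=T^{p+o(1)}$. Using (22) again, we get, uniformly in $1\le t\le T$,
$$\ln\lambda_t=\max\{p\ln T,\ln t\}+o(\ln T).$$
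By Corollary 4.1(b), $\mathbb P(\tau>t)\to p/\max\{p,u\}$ whenever $t\le T$ and $\ln t/\ln T\to u$. Summing (17) gives $\lambda_T\sim2c_0(\hat y)T\ln T$, and (19) gives the asymptotics of $J_T$. Finally, (33) follows from (25) and (34). □

**Remark 4.3.** By (33), the expected states at the times $\lfloor T^p\rfloor$ and $\lfloor T/2\rfloor$ differ by $(\sqrt p-p+o(1))|\hat y|\sqrt{2\ln T}$. Hence there are no states $\bar l^{(T)}$ for which $\sum_t|\mathbb El_t-\bar l^{(T)}|^2$ stays bounded. An estimate $|\mathbb El_t-\bar l^{(T)}|\le C_T(\theta^t+\theta^{T-t})$ with fixed $\theta<1$ fails as well, even if $C_T$ may grow polynomially. The motion of the turnpike cannot be removed.

### 4.3. Noise with a power tail

**Proposition 4.4.** *Let $n=1$ and $F=[a,\infty)$, and let the cost be (1). If $\mathbb E\xi^4<\infty$ and $\mathbb P(\xi<-r)\sim r^{-\alpha}$ as $r\to\infty$, with $\alpha>4$, then*
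$$\mathbb P(\tau>sT)\to\big(1+(p^{-\alpha/2}-1)s\big)^{-2/\alpha}\qquad(0\le s\le1).$$

**Proof.** Let $\hat w$ minimize $c_0(w)+w^{-\alpha}$ over $w>0$, with minimum value $\kappa$. In (32) put $r=\lambda^{1/(\alpha+2)}$, $z=r\hat w$ and $y=rw$, and divide by $r^2$. For every $\delta>0$ we have $r^\alpha q(rw)\to w^{-\alpha}$ uniformly on $[\delta,\infty)$. For $w\le\delta$, monotonicity gives $r^\alpha q(rw)\ge(1-o(1))\delta^{-\alpha}$.

By convexity, $\hat w$ also minimizes $c_0'(\hat w)w+w^{-\alpha}$. Hence both bounds in (32) converge to $\kappa$, and $g(\lambda)\sim\kappa\lambda^{2/(\alpha+2)}$. Since $\lambda_0\to\infty$, the recursion (17) gives, uniformly in $t$,
$$\lambda_t^{\alpha/(\alpha+2)}=\lambda_0^{\alpha/(\alpha+2)}+\Big(\frac{\kappa\alpha}{\alpha+2}+o(1)\Big)t.$$
The assertion follows from Corollary 4.1(b), where $g(\lambda_0)/g(\lambda_T)\to p$ determines the coefficient of $s$. □

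## 5. Conclusion

For fully actuated systems that satisfy (A1)–(A3), the long-horizon wait-and-see problem with a joint probabilistic constraint reduces to a family of stationary problems and one scalar recursion. In each period the price of risk rises by the safety premium, and the product of the premium and the survival probability is approximately conserved. In the linear-quadratic case with a convex set and log-concave noise, the trajectories follow the corresponding moving turnpike up to the first violation.

The results also bear on modelling. In the cases of Corollary 4.1(a) and Theorem 4.2, optimal policies take almost all of the admissible risk during a vanishing fraction of the planning period, because an early violation releases them from all later safety costs. This quantifies the behavior reported in [16, 17]. If it is unwanted, the model needs a further requirement, for instance a bound on the conditional risk in each period.

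Several questions remain open. We do not know whether the error $\sqrt{\varepsilon_t}$ is optimal. Our proofs use the independence of the noise and the fact that every target can be chosen from every state. Correlated inflows, control constraints and underactuated systems, including the boundary control problems of [10], are therefore not covered.
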